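\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\BR{{\mathbb R}}
\def\BZ{{\mathbb Z}}
\def\En{{\cal E}}
\def\TV{d_{\rm TV}}

\begin{document}
\title{Optimal change point detection based on an estimated moment function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change point procedure is studied in which the $Z$-process of the method of moments is built on a single function, estimated from the two ends of the sample. The test uses no model, and its level is guaranteed for every sample size and every distribution. For real observations the only assumption on the alternative is that the likelihood ratio has a bounded number of monotone pieces. A variant covers, in any dimension, all parametric families given by elementary formulas. Smoothness, identifiability and compactness are not required. A change is detected once its energy exceeds $(2+\varepsilon)\log\log n+C(1+D)$, where $D$ is an entropy of the pair of laws, and both terms are shown to be necessary. Under the same condition, the posterior distribution of the change point that would be computed from the two true densities is recovered in total variation. For normal mixtures with arbitrary means and variances and weights at least $w$, the detection boundary is found to be of order $\log\log n+\log\min(n,1/w)$.
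\end{abstract}

\section{Introduction}

Deciding whether the law of a sequence of observations has changed, and when, is a basic question in quality control, in economics and in the environmental sciences. Its retrospective form goes back to Page \cite{Page} and Hinkley \cite{Hinkley}, and the classical limit theory is collected in Cs\"org\H{o} and Horv\'ath \cite{CH}. For the mean of normal observations the best possible performance is known. Following Gao {\em et al.} \cite{GHZ}, Liu {\em et al.} \cite{LGS} and Verzelen {\em et al.} \cite{VFLR} showed that, for a jump $\Delta$ after $\tau$ of $n$ observations with unit variance, the detection boundary is $\Delta^2\tau(n-\tau)/n=2\log\log n$. Above it the change can be located with an error of order $\Delta^{-2}$, see \cite{VFLR}. When the laws are unknown one usually compares empirical distribution functions, as in D\"umbgen \cite{Dum} and Madrid Padilla {\em et al.} \cite{PYWR}, or moments up to a given order, as in Luo {\em et al.} \cite{Luo}. The guarantees are then expressed in the distance seen by the statistic, which may be far smaller than the distance seen by the likelihood.

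Our purpose is to show that the method of moments can reach the precision of the likelihood without knowing the model. We first recall how moments entered the problem. Horv\'ath and Parzen \cite{HP} based a test on the partial sums of the Fisher scores, and Negri and Nishiyama \cite{NN17} extended the construction to general estimating equations. In \cite{NN20} the same authors applied it to the moment equations of a vector function $\psi$. This gives the $Z$-process and the statistic
\begin{equation}\label{eq:NN}
\BZ_n(u)=\frac1n\sum_{i=1}^{\lfloor un\rfloor}\bigl(\psi(X_i)-\bar\psi\bigr),\qquad
{\cal T}_n=n\sup_{u\in[0,1]}\BZ_n(u)^\top\widehat\Sigma_n^{-1}\BZ_n(u),
\end{equation}
where $\bar\psi$ and $\widehat\Sigma_n$ are the sample mean and covariance of the $\psi(X_i)$. They obtained the null limit of ${\cal T}_n$, and the consistency of the test and of the maximizer against a fixed change. The choice of $\psi$, and the efficiency lost through that choice, were left open.

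The starting point here is that one moment is always enough. If the law changes from $P$ to $Q$, put
\begin{equation}\label{eq:r}
M=\frac{P+Q}{2},\qquad r=\frac{d(P-Q)}{d(P+Q)},\qquad \rho^2=\int r^2\,dM .
\end{equation}
By the Cauchy--Schwarz inequality the ratio $(\int\psi\,dP-\int\psi\,dQ)^2/{\rm Var}_M(\psi)$ is largest at $\psi=r$, where it equals $4\rho^2$. For a small change in a regular model this is the Fisher quadratic form of the jump. The function $r$ is unknown, but the first observations come from $P$ and the last ones from $Q$. We therefore estimate $r$ from the two ends of the sample, at every dyadic scale, and use the estimate in the $Z$-process of the remaining data. The price of the estimation turns out to be governed by the entropy
\begin{equation}\label{eq:D}
D=\int\frac{r^2}{\rho^2}\log\frac{r^2}{\rho^2}\,dM ,
\end{equation}
which is large only when the difference between the two laws is concentrated on a rare event.

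The main result concerns all pairs of laws on the line whose likelihood ratio has at most $k$ monotone pieces, and all pairs from a family on $\BR^p$ whose densities are given by an elementary formula. The procedure knows neither $k$ nor the family. We prove that, as soon as
\begin{equation}\label{eq:intro}
4\rho^2\,\frac{\tau(n-\tau)}{n}\ \ge\ (2+\varepsilon)\log\log n+C(1+D),
\end{equation}
the change is detected with probability $1-\varepsilon$ (Theorem \ref{thm:power}). Under the same condition we recover, within $\varepsilon$ in expected total variation, the posterior distribution of $\tau$ of an oracle who knows $P$ and $Q$ (Theorem \ref{thm:loc}). The first term in \eqref{eq:intro} disappears when $\tau/n$ stays away from $0$ and $1$, and the second is at most of order $\log n$. Neither can be removed. In particular, in every connected family of this kind on which $D$ is bounded, there is an abrupt transition at $2\log\log n$. Below it no test is uniformly better than chance, and above it knowledge of the two densities is of no further use for locating the change.

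The closest earlier result on location is due to Ritov \cite{Ritov}, who constructed an estimator that is efficient without knowledge of the laws when the change shrinks along a regular one-dimensional family. Data-driven scores were used for testing by Antoch {\em et al.} \cite{AHJL}, and likelihood ratios estimated by a classifier were used by Londschien {\em et al.} \cite{LBK}. Thus the idea of estimating the best function is not new. What is new is that efficiency holds down to the sharp detection boundary, uniformly over small and large changes and over infinite-dimensional classes. Hellinger bounds for comparable classes are known in density estimation, see Baraud {\em et al.} \cite{BBS} and Compton and Li \cite{CL}. They carry logarithmic factors, which would hide the boundary; the entropy $D$ takes the place of these factors.

Section \ref{sec:not} fixes the notation. The estimator of the moment function is constructed in Section \ref{sec:est}. Section \ref{sec:cp} treats the change point problem: the null hypothesis in Subsection \ref{sub:null}, the alternative in Subsection \ref{sub:alt}, the location of the change in Subsection \ref{sub:loc} and the lower bounds in Subsection \ref{sub:low}. Normal and Gamma mixtures are studied in Section \ref{sec:ex}.

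\section{Notation}\label{sec:not}

Observations take values in $\BR^p$. We write $P\psi=\int\psi\,dP$, we denote the total variation distance by $\TV$, and $[y]_b=\max(-b,\min(y,b))$ is the truncation of $y$ at the level $b>0$. The constant $C$ may change from line to line.

For $P\ne Q$ we use \eqref{eq:r} and \eqref{eq:D}, and $\|\cdot\|$ is the norm of $L^2(M)$. Thus $|r|\le1$, $Mr=0$, $dP=(1+r)dM$ and $dQ=(1-r)dM$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ lies between $\rho^2$ and $2\rho^2$. Jensen's inequality gives
\begin{equation}\label{eq:Dbound}
0\le D\le\log\frac{Mr^4}{\rho^4}\le\log\frac1{\rho^2},
\end{equation}
and, since $y\log y\ge-1$, Markov's inequality gives
\begin{equation}\label{eq:tail}
M\bigl(r^2\,1\{|r|>B\rho\}\bigr)\le\rho^2\,\frac{1+D}{2\log B},\qquad B>1 .
\end{equation}

For a class $\Psi$ of functions, $r\in\Psi$ means that some version of $r$ belongs to $\Psi$. We denote by ${\cal M}_k$ the class of functions $\BR\to[-1,1]$ that are monotone on each member of some partition of $\BR$ into at most $k$ intervals. Since $r$ is an increasing function of the likelihood ratio, $r\in{\cal M}_k$ is a condition on that ratio alone.

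A family of laws is called {\em elementary} if its densities, with respect to some $\sigma$-finite measure, are proportional to $g(x;\theta)$, where $g$ is definable in the real field with exponentiation and $\theta$ ranges over an arbitrary subset of $\BR^d$. This covers every $g$ obtained by finitely many arithmetic operations, exponentials, logarithms and distinctions of cases by inequalities. The normal, Gamma, Student, Weibull, uniform and Poisson families are elementary, as are their mixtures with a bounded number of components. The functions $r$ of such a family belong to the definable class
\[
\Bigl\{\frac{a\,g(\cdot;\theta)-g(\cdot;\theta')}{a\,g(\cdot;\theta)+g(\cdot;\theta')}\ :\ a>0,\ \theta,\theta'\in\BR^d\Bigr\},\qquad 0/0=0 .
\]
If the real constants of the formula are treated as further parameters, there are only countably many such classes, say $\Psi_1,\Psi_2,\ldots$ The real exponential field is o-minimal (Wilkie \cite{Wilkie}). Hence each $\Psi_l$ is a VC-subgraph class and, when $p=1$, is contained in some ${\cal M}_k$; see van den Dries \cite[Chapters 3 and 5]{vdD}.

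Our procedures are randomized. Each observation carries an independent uniform mark, regarded as part of the observation, and marked points are ordered lexicographically. This removes ties and does not affect $r$, $\rho$ or $D$. We also use independent symmetric signs $Y_1,Y_2,\ldots$, independent of the data.

\section{Estimator of the moment function}\label{sec:est}

We need to estimate $r$ with an error that is small compared with $\rho$. This is done by penalized least squares over a list of candidates.

\begin{definition}\label{def:dict}
A dictionary assigns, measurably, to every set $S$ of $s$ points, $s=2,4,8,\ldots$, a countable list of functions $v:S\to[-1,1]$ with costs $c(v)$ such that $\sum_ve^{-c(v)}\le1$. It fits a class $\Psi$ if for every $\eta\in(0,1)$ there is a constant $C$ such that, for all $S$,
\begin{equation}\label{eq:fit}
\min_v\Bigl\{\sum_{x\in S}(v(x)-h(x))^2+c(v)\Bigr\}\le\eta s\delta^2+C\log B
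\end{equation}
whenever $B\ge2$, $\delta>0$, $h=[\varphi]_b$ with $\varphi\in\Psi$ and $b\le B\delta$, and $\sum_{x\in S}h(x)^2\le s\delta^2$.
\end{definition}

For real observations an explicit dictionary is available. Identify the $i$th smallest point of $S$ with the interval $[(i-1)/s,i/s)$. Choose a partition $T$ of $[0,1)$ into dyadic intervals $I$ of length $|I|\ge1/s$, and integers $z_I$ with $z_I^2\le s|I|$. Put
\[
v=\frac{z_I}{\sqrt{s|I|}}\ \mbox{ on } I,\qquad c(v)=\sum_{I\in T}(3+|z_I|).
\]
There are at most $4^{t-1}$ partitions with $t$ members, and $4e^{-3}\sum_ze^{-|z|}<1/2$, so $\sum_ve^{-c(v)}\le1$. We call this the {\em tree dictionary}. It is a version, on the ranks, of the dyadic regression trees of Donoho \cite{Donoho}.

\begin{lemma}\label{lem:tree}
The tree dictionary fits ${\cal M}_k$ for every $k$.
\end{lemma}

\begin{proof}
Regard $h$ as a step function on $[0,1)$, so that $\int h^2\le\delta^2$ and $|h|\le B\delta$. Divide $[0,1)$ into at most $2k$ pieces on each of which $h$ is monotone and does not change sign, and let $F$ be the set of their endpoints. Put $\Delta=\eta^2/B^2$. Starting from $[0,1)$, halve an interval $I$ as long as
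\[
|I|>\max(\Delta,1/s)\quad\mbox{and}\quad{\rm dist}(I,F)<|I|/\eta .
\]
At most $(2k+1)(2/\eta+3)$ intervals of each length are halved. The resulting partition therefore has $\#T\le C\log B$, with $C$ depending only on $k$ and $\eta$.

Let $h_I$ be the mean of $h$ on $I\in T$ and $e_I=\int_I(h-h_I)^2$. If $|I|=1/s$, then $e_I=0$. If ${\rm dist}(I,F)\ge|I|/\eta$, then $I$ lies inside one piece. Let $a$ be the endpoint of that piece towards which $|h|$ increases. Then
\[
e_I\le|I|\bigl(\sup_I|h|-\inf_I|h|\bigr)^2\le\eta\,{\rm dist}(I,a)\bigl(\sup_Ih^2-\inf_Ih^2\bigr).
\]
The right side is $\eta$ times the area of the rectangle whose base joins $a$ to $I$ and whose vertical side is $(\inf_Ih^2,\sup_Ih^2)$. By monotonicity these rectangles are disjoint and lie under the graph of $h^2$, so such intervals contribute at most $\eta\delta^2$ in total. All remaining intervals lie within $2\Delta/\eta$ of $F$, and they contribute at most $4(2k+1)\Delta B^2\delta^2/\eta$. Hence $\sum_Ie_I\le(8k+5)\eta\delta^2$.

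Let $z_I$ be $h_I\sqrt{s|I|}$ rounded towards zero. Rounding adds at most $\#T$ to the sum of squares in \eqref{eq:fit}. Moreover $\sum z_I^2\le s\delta^2$, whence $\sum|z_I|\le\eta s\delta^2+\#T/\eta$. The left side of \eqref{eq:fit} is thus at most $(8k+6)\eta s\delta^2+C\log B$, and $\eta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:vc}
For every $p$ there is a dictionary on $\BR^p$ that fits all the classes $\Psi_1,\Psi_2,\ldots$
\end{lemma}

\begin{proof}
A VC-subgraph class bounded by $A$ can be covered, in $L^2$ of any probability measure, by $C\epsilon^{-V}$ balls of radius $\epsilon A$, $0<\epsilon<1$, where $C$ and $V$ depend only on its VC index \cite[Theorem 2.6.7]{VW}. The truncations of the members of $\Psi_l$ form a definable, hence VC-subgraph, class.

For positive integers $l,a,i,j$ put $\delta_j=2^j/\sqrt s$. Cover $\{[\varphi]_b:\varphi\in\Psi_l,\ b\le2^i\delta_j\}$ by balls of radius $2^{-a}\delta_j$ in the empirical $L^2$ norm of $S$. As centres take the first, in a fixed enumeration, among the shortest suitable lists of rational vectors of $[-1,1]^s$. The samples for which a given list is suitable form a definable set, so this choice is measurable. The length $J$ of the list satisfies $\log J\le C_l(a+i)$. Give its members the cost $\log J+l+a+i+j$. The union of all these lists is a dictionary.

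Given $\delta$ and $B$, take the least $j\ge1$ with $\delta_j\ge\delta$, and $i=\lceil\log_2B\rceil$. Since $4^j\le4(s\delta^2+1)$ and $j\le4^{j-a}+a$, the left side of \eqref{eq:fit} is at most $8\cdot4^{-a}(s\delta^2+1)+C_l'(a+i)$. It remains to choose $a$ with $8\cdot4^{-a}\le\eta$.
\end{proof}

We now define the estimator at the scale $s$, a power of two with $2\le s\le n/2$. For $i<s$ let $\xi_i=X_i$ if $Y_i=1$ and $\xi_i=X_{n+1-i}$ if $Y_i=-1$. Given a further point $x$, put $\xi_s=x$ and $S=\{\xi_1,\ldots,\xi_s\}$. Let $\hat v$ minimize
\begin{equation}\label{eq:ls}
\sum_{i\le s/2}\bigl(Y_i-v(\xi_i)\bigr)^2+4c(v)
\end{equation}
over the list attached to $S$, ties being broken by a rule that ignores the order of the $\xi_i$ with $i>s/2$. We set $\hat r_s(x)=\hat v(x)$, and $\hat r_s=0$ at the points $\xi_1,\ldots,\xi_{s-1}$. The use of an unlabelled shadow sample is borrowed from transductive learning; see Catoni \cite{Catoni}.

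\begin{theorem}\label{thm:risk}
Suppose that the dictionary fits $\Psi$. For every $\eta>0$ there is a constant $C$ with the following property. If the observations are independent, the first $s$ have law $P$, the last $s$ have law $Q$, and $r\in\Psi$, then
\[
E\|\hat r_s-r\|^2\le\eta\rho^2+C\,\frac{1+D}{s}.
\]
\end{theorem}

\begin{proof}
Draw $\xi_s$ independently from $M$. Then $\xi_1,\ldots,\xi_s$ are i.i.d.\ with law $M$, and $E(Y_i\mid\xi_i)=r(\xi_i)$ for $i\le s/2$. For a member $v$ of the list put $a_i=v(\xi_i)-r(\xi_i)$ and
\[
A(v)=\sum_{i>s/2}a_i^2,\qquad W(v)=\sum_{i\le s/2}\bigl\{a_i^2-2a_i(Y_i-r(\xi_i))\bigr\}.
\]
Thus $\hat v$ minimizes $W+4c$. By Hoeffding's lemma,
\[
E\bigl(e^{A(v)/16-W(v)/4}\mid\xi_1,\ldots,\xi_s\bigr)\le\prod_{i\le s/2}\exp\bigl(a_{i+s/2}^2/16-a_i^2/8\bigr).
\]
Now condition only on the unordered pairs $\{\xi_i,\xi_{i+s/2}\}$. They determine the list, and the orders within the pairs are independent and uniform. Each factor then has a mean of the form $(e^{y/16-z/8}+e^{z/16-y/8})/2$ with $y,z\in[0,4]$. This convex function is at most $1$ at the four corners of the square, hence on all of it. Summing over the list gives $E\sum_v\exp\{A(v)/16-W(v)/4-c(v)\}\le1$. We keep the term $v=\hat v$ and apply Jensen's inequality:
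\[
EA(\hat v)\le4E\min_v\{W(v)+4c(v)\}\le4E\min_v\Bigl\{\sum_{i\le s}a_i^2+4c(v)\Bigr\}.
\]
By symmetry in the points with $i>s/2$, the left side equals $(s/2)E\|\hat r_s-r\|^2$.

We may assume $\eta<1$. Take $B=\exp\{(1+D)/\eta\}$ and $h=[r]_{B\rho}$, so that $\|h-r\|^2\le\eta\rho^2/2$ by \eqref{eq:tail}. Apply \eqref{eq:fit} with $\delta^2=\rho^2+s^{-1}\sum_ir(\xi_i)^2$, which has mean $2\rho^2$. Since $(v-r)^2\le2(v-h)^2+2(h-r)^2$, we obtain
\[
E\|\hat r_s-r\|^2\le72\eta\rho^2+\frac{32C(1+D)}{\eta s}.
\]
As $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{Change point problem}\label{sec:cp}

Let $X_1,\ldots,X_n$ be independent. We test
\begin{center}
$H_0$: {\em all the observations have the same law}
\end{center}
against
\begin{center}
$H_1$: {\em for some $1\le\tau<n$ and $P\ne Q$, the law of $X_i$ is $P$ for $i\le\tau$ and $Q$ for $i>\tau$.}
\end{center}
Under $H_1$ we put $m=\min(\tau,n-\tau)$ and, in analogy with \cite{VFLR},
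\[
\En=4\rho^2\,\frac{\tau(n-\tau)}n,\qquad L=\log\log\bigl(e^e\min(m,n/m)\bigr).
\]
We call $\En$ the energy of the change. Note that $2m\rho^2\le\En\le4m\rho^2$, that $L\le\log\log n$ for large $n$, and that $L$ is bounded when $m$ is proportional to $n$.

Let $s\ge2$ be a power of two and $q\ge2$ an integer with $qs\le n/2$. Take the moment function $\psi=[\hat r_s]_{1/q}$. Let $\bar\psi$ and $\hat\sigma^2$ be its empirical mean and variance over the $N=n-2s$ middle observations $X_{s+1},\ldots,X_{n-s}$, and let
\[
\BZ_{s,q}(u)=\frac1N\sum_{i=1}^{\lfloor uN\rfloor}\bigl(\psi(X_{s+i})-\bar\psi\bigr)
\]
be their $Z$-process. Given $\alpha\in(0,1)$, set
\[
\ell=(q-1)s,\qquad j_s=\min(\log_2s,\lfloor\log_2n\rfloor-\log_2s),
\]
\[
x_{s,q}=\log(1/\alpha)+(1+1/q)\log j_s+5\log q .
\]
We say that the test {\em rejects at the scale $s$} if, for some $q$ and some $u\in\{\ell/N,1-\ell/N\}$,
\begin{equation}\label{eq:test}
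N\,\BZ_{s,q}(u)>\hat\sigma\sqrt{2\ell x_{s,q}}+\frac{x_{s,q}}q .
\end{equation}
The hypothesis $H_0$ is rejected if this happens at some scale.

With the tree dictionary the test depends on the data only through the ranks. It can be computed in $O(n^2)$ operations, because \eqref{eq:ls} is minimized by pruning the dyadic tree from its leaves and $\hat r_s$ is constant between consecutive $\xi_i$. No computational claim is made for the dictionary of Lemma \ref{lem:vc}.

\subsection{Properties under the null hypothesis}\label{sub:null}

The level requires no assumption on the common law. The second statement below will be used to locate the change.

\begin{theorem}\label{thm:null}
Under $H_0$ the probability of rejection is at most $\alpha$, for every $n$. Under $H_1$ the probability of rejection at some scale $s\ge m$ is at most $\alpha$.
\end{theorem}

\begin{proof}
In both cases the middle observations at the scales concerned are i.i.d.\ and independent of $\hat r_s$. Condition on $\hat r_s$ and on their unordered values. Then $N\BZ_{s,q}(u)$ is, up to sign, the sum of $\ell$ draws without replacement from a centred population with variance $\hat\sigma^2$, bounded by $2/q$. Its moment generating function is at most that of draws with replacement (Hoeffding \cite[Theorem 4]{Hoef}). For these, Bernstein's bound \cite[Theorem 2.10]{BLM} on the moment generating function shows that $\hat\sigma\sqrt{2\ell x}+2x/(3q)$ is exceeded with probability at most $e^{-x}$. So \eqref{eq:test} has probability at most $e^{-x_{s,q}}$. There are two values of $u$, and $j_s$ takes each positive integer value at most twice. The total probability is therefore at most
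\[
4\alpha\sum_{q\ge2}q^{-5}\sum_{j\ge1}j^{-1-1/q}\le4\alpha\sum_{q\ge2}\frac{1+q}{q^5}\le\alpha .\qedhere
\]
\end{proof}

\subsection{Properties under the alternative}\label{sub:alt}

Fix $\varepsilon\in(0,1)$ and a class $\Psi$ fitted by the dictionary. A sequence of problems $(n,\tau,P,Q,\alpha)$ with $r\in\Psi$ is called {\em admissible} if
\[
\frac{\En-(2+\varepsilon)L}{1+D+\log(1/\alpha)}\to\infty .
\]
All five entries may vary along the sequence, and the symbols $o$, $O$, $o_P$ and $O_P$ refer to it.

\begin{lemma}\label{lem:power}
There is an integer $q_0$, depending only on $\varepsilon$, such that along every admissible sequence the test rejects at some scale $s>m/(2q_0)$ with probability tending to one.
\end{lemma}

\begin{proof}
Choose $q_0\ge4$ so large that
\begin{equation}\label{eq:q0}
\frac{2}{2+\varepsilon}\cdot\frac{1+1/q_0}{1-2/q_0}<1-\frac\varepsilon4,\qquad
\sqrt{\Bigl(1+\frac1{q_0}\Bigr)\Bigl(1-\frac\varepsilon4\Bigr)}+\frac1{q_0}<1 .
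\end{equation}
Since $\En\to\infty$, also $m\to\infty$. Let $s$ be the power of two with $q_0\le m/s<2q_0$, and let $q=\lfloor m/s\rfloor$ and $x=x_{s,q}$. Then $(1-2/q_0)m\le\ell\le m-s$. As $s\rho^2\ge\En/(8q_0)$ and $1+D=o(\En)$, Theorem \ref{thm:risk} gives $\|\hat r_s-r\|=o_P(\rho)$.

Put $\varphi=[r]_{1/q}$ and $\kappa^2=M(\varphi r)$. From $|r|/q\le|\varphi|\le\min(|r|,1/q)$ we get
\begin{equation}\label{eq:kappa}
\rho^2/q\le\kappa^2\le\rho^2,\qquad M\bigl(\varphi^2(1+|r|)\bigr)\le(1+1/q)\kappa^2 .
\end{equation}
Thus $y=\ell\kappa^2$ has the same order as $\En$, and $\|\psi-\varphi\|\le\|\hat r_s-r\|=o_P(\kappa)$.

Suppose that $m=\tau$; the other case is the same with $u=1-\ell/N$. The first $\ell$ middle observations have law $P$, and the fraction of middle observations with that law is $\pi=(m-s)/N\le m/n\le1/2$. Given $\psi$, the variable $N\BZ_{s,q}(\ell/N)$ has mean $2\ell(1-\pi)M(\psi r)$ and variance at most $2\ell\|\psi\|^2$. The empirical mean of $\psi^2$, which bounds $\hat\sigma^2$, has mean at most $M(\psi^2(1+|r|))$ and variance at most $2\|\psi\|^2/N$. Since $N\kappa^2\ge y\to\infty$, Chebyshev's inequality and \eqref{eq:kappa} yield
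\[
N\BZ_{s,q}(\ell/N)=2(1-\pi)y\,(1+o_P(1)),\qquad \ell\hat\sigma^2\le(1+1/q+o_P(1))\,y .
\]
By the second part of \eqref{eq:q0}, inequality \eqref{eq:test} then holds with probability tending to one, provided that
\begin{equation}\label{eq:goal}
\limsup\frac{x}{2(1-\pi)^2y}\le1-\frac\varepsilon4 .
\end{equation}

We have $j_s\le\log_2(2q_0\min(m,n/m))$, and therefore $x\le(1+1/q_0)L+o(\En)$. It suffices to check \eqref{eq:goal} along subsequences on which $L/\En$ converges. If the limit is zero, then $x=o(y)$. If it is positive, then $L\to\infty$, so that $m/n\to0$ and $\pi\to0$. In that case both $m\rho^2$ and $D$ are $O(\log\log m)$, and \eqref{eq:tail} with $B=1/(q\rho)$ shows that $\kappa^2/\rho^2\to1$. Consequently $y\ge(1-2/q_0+o(1))\En/4$. Since $L\le\En/(2+\varepsilon)$ eventually, the first part of \eqref{eq:q0} gives \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:power}
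Let the dictionary fit $\Psi$ and let $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $n$, $\tau$, $\alpha$ and all $P\ne Q$ with $r\in\Psi$, the test has power at least $1-\varepsilon$ whenever
\[
\En\ge(2+\varepsilon)L+C\bigl(1+D+\log(1/\alpha)\bigr).
\]
This applies to every ${\cal M}_k$ with the tree dictionary, and to every elementary family with the dictionary of Lemma \ref{lem:vc}.
\end{theorem}

\begin{proof}
Otherwise, counterexamples for $C=1,2,\ldots$ would form an admissible sequence contradicting Lemma \ref{lem:power}.
\end{proof}

\begin{remark}\label{rem:log}\rm
If $\En\ge4$, then $D\le\log m$ by \eqref{eq:Dbound}. Hence $m\rho^2\ge C\log(2m/\alpha)$ is sufficient for every pair of the class. The Kolmogorov distance, on which the guarantees of \cite{PYWR} are based, is at most $\rho$ and can be of order $\rho^2$, as it is for two uniform laws with different endpoints. Those guarantees, on the other hand, need no condition on the likelihood ratio.
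\end{remark}

\subsection{Estimation of the change point}\label{sub:loc}

An oracle who knows $P$ and $Q$ can compute the normalized likelihood
\[
\Pi(t)\propto\prod_{i\le t}\bigl(1+r(X_i)\bigr)\prod_{i>t}\bigl(1-r(X_i)\bigr),\qquad1\le t<n .
\]
It is the posterior for the uniform prior and a sufficient statistic for $\tau$. We estimate this whole distribution.

Run the test at the level $\alpha=\varepsilon/4$ and let $\hat s$ be the largest scale at which it rejects. For a scale $s$, let $\hat a_s$ be the average of $\hat r_s$ over $X_{s+1},\ldots,X_{2s}$ and $X_{n-2s+1},\ldots,X_{n-s}$. With a constant $\gamma\in(0,1/4)$, define
\[
\psi_s=(1-2\gamma)\bigl(\hat r_s-[\hat a_s]_\gamma\bigr),\qquad
\widehat\Pi_s(t)\propto\prod_{2s<i\le t}\frac{1+\psi_s(X_i)}{1-\psi_s(X_i)},\quad2s\le t\le n-2s .
\]
Note that $|\psi_s|\le1-\gamma$. The estimator is $\widehat\Pi=\widehat\Pi_{\hat s/4}$. If there is no rejection, or if $\hat s<8$, we let $\widehat\Pi$ be uniform.

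We begin with the oracle. Extend the sample to a two-sided independent sequence, with law $P$ on the left and $Q$ on the right. Put $\Lambda_0=1$ and, for $j\ge1$,
\[
\Lambda_j=\prod_{\tau<i\le\tau+j}\frac{1+r(X_i)}{1-r(X_i)},\qquad
\Lambda_{-j}=\prod_{\tau-j<i\le\tau}\frac{1-r(X_i)}{1+r(X_i)} .
\]
Let $\Pi_\infty(t)\propto\Lambda_{t-\tau}$ on all the integers. Then $\Pi$ is $\Pi_\infty$ conditioned on $1\le t<n$.

\begin{lemma}\label{lem:oracle}
Let $m\rho^2>1$ and $\delta\in(0,1)$. With probability at least $1-18\delta$,
\[
\sup_j\Lambda_j^{1/2}\le\frac1\delta\qquad\mbox{and}\qquad\sum_{1\le t<n}\Lambda_{t-\tau}\ge\frac{\delta}{8\rho^2}.
\]
Moreover, for $y>0$ the expected mass of $\{t:|t-\tau|\ge y/\rho^2\}$ under $\Pi$ or $\Pi_\infty$ is at most $50e^{-y/6}$.
\end{lemma}

\begin{proof}
We have $E\Lambda_j\le1$ and $E\Lambda_j^{1/2}=a_0^{|j|}$, where
\begin{equation}\label{eq:a0}
1-\rho^2\le a_0=M\sqrt{1-r^2}\le1-\rho^2/2 .
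\end{equation}
In each direction $\Lambda_j^{1/2}$ is a nonnegative supermartingale, so the first bound fails with probability at most $2\delta$. For $0\le j\le\delta/\rho^2$ we have $E(\Lambda_j^{1/2}-1)^2\le2j\rho^2$, so $\Lambda_j\le1/4$ has probability at most $8\delta$. With probability at least $1-16\delta$ this happens for at most half of these $j$, which gives the second bound. The expected mass in question is therefore at most
\[
18\delta+\frac{8\rho^2}{\delta^2}\sum_{|j|\ge y/\rho^2}a_0^{|j|}\le18\delta+32\delta^{-2}e^{-y/2}.
\]
Take $\delta=e^{-y/6}$.
\end{proof}

\begin{theorem}\label{thm:loc}
For every $\varepsilon\in(0,1)$ there is $\gamma$, depending only on $\varepsilon$, with the following property. If the dictionary fits $\Psi$, there is a constant $C$ such that
\[
E\,\TV(\widehat\Pi,\Pi)\le\varepsilon
\]
for all $n$, $\tau$ and all $P\ne Q$ with $r\in\Psi$ and $\En\ge(2+\varepsilon)L+C(1+D)$.
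\end{theorem}

\begin{proof}
It is enough to show that $\limsup E\,\TV(\widehat\Pi,\Pi)<\varepsilon$ along admissible sequences. By Theorem \ref{thm:null} and Lemma \ref{lem:power}, we have $m/(2q_0)<\hat s<m$ with probability at least $1-\varepsilon/4-o(1)$. This range contains at most $\log_2(4q_0)$ scales, a number depending only on $\varepsilon$. So it suffices to prove that, for nonrandom scales with $m/(8q_0)<s<m/4$,
\begin{equation}\label{eq:fixed}
\limsup E\,\TV(\widehat\Pi_s,\Pi)\le C\omega^{1/6},
\end{equation}
where $C$ is absolute and $\omega=\omega(\gamma)\to0$ as $\gamma\to0$. Write $\psi=\psi_s$ and $\theta=1-2\gamma$.

{\em Step 1: the moment function.} Theorem \ref{thm:risk} gives $\|\hat r_s-r\|=o_P(\rho)$, and hence $M\hat r_s=o_P(\rho)$. Given $\hat r_s$, the average $\hat a_s$ has mean $M\hat r_s$ and variance at most $\|\hat r_s\|^2/(2s)$, which is $o_P(\rho^4)$ because $s\rho^2\to\infty$. In particular $|\hat a_s|\le\gamma$ with probability tending to one, and
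\begin{equation}\label{eq:psi}
\|\psi-\theta r\|=o_P(\rho),\qquad M\psi=o_P(\rho^2).
\end{equation}

{\em Step 2: one observation.} Put $g(y)=\{(1+y)/(1-y)\}^{1/4}$. Then $a_0=Q(g(r)^2)$, and we define $a_1=Q(g(r)g(\psi))$ and $a_2=Q(g(\psi)^2)$. With constants depending on $\gamma$,
\[
(1-r)g(r)=1+O(|r|),\qquad g(\psi)-g(\theta r)=(\psi-\theta r)\bigl(\tfrac12+O(|\psi|+|r|)\bigr),
\]
and the second expansion holds for $g^2$ with $1$ in place of $\frac12$. Integrate with respect to $M$ and use $Mr=0$, \eqref{eq:psi} and the Cauchy--Schwarz inequality. It follows that replacing $\psi$ by $\theta r$ changes $a_1$ and $a_2$ by $o_P(\rho^2)$.

Next, for $y\in[-1,1]$ and $b,b'\in[1/2,1]$, write
\[
(1-y)g(by)g(b'y)=1+\Bigl(\frac{b+b'}2-1\Bigr)y+y^2R(y,b,b'),
\]
where the left side is $0$ at $y=1$. The left side is smooth near $y=0$. It is continuous everywhere, being at most $\sqrt{1-y^2}$ for $y\ge0$. So $R$ is uniformly continuous. Put $y=r$ and integrate with respect to $M$; the linear term vanishes. We conclude that there is $\omega=\omega(\gamma)>0$, tending to zero with $\gamma$, for which the event
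\[
G=\bigl\{|a_1-a_0|\le\omega\rho^2,\ |a_2-a_0|\le\omega\rho^2\bigr\}
\]
has probability tending to one. We may assume $\omega\le1/4$. Then $a_0,a_1,a_2\le1-\rho^2/4$ on $G$, by \eqref{eq:a0}. We also include in $G$ the corresponding event for $(P,-r,-\psi)$ in place of $(Q,r,\psi)$.

{\em Step 3: the likelihoods.} Put $U_j=\Lambda_j^{1/4}$ and $V_j=\{\widehat\Pi_s(\tau+j)/\widehat\Pi_s(\tau)\}^{1/4}$. When $2s\le\tau+j\le n-2s$, both are products over observations independent of $\psi$. For such $j\ge0$,
\[
E\bigl((U_j-V_j)^2\mid\psi\bigr)=a_0^j-2a_1^j+a_2^j .
\]
The right side is nonnegative for all $j\ge0$, as $a_1^2\le a_0a_2$. On $G$ its sum is
\[
\frac1{1-a_0}-\frac2{1-a_1}+\frac1{1-a_2}\le\frac{48\,\omega}{\rho^2}.
\]
Negative $j$ are treated in the same way. The remaining indices have $|j|>m/2$ and $V_j=0$, and by \eqref{eq:a0} they contribute $o(\rho^{-2})$ to $E\sum U_j^2$. Therefore, eventually,
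\[
E\,1_G\sum_j(U_j-V_j)^2\le\frac{C\omega}{\rho^2},\qquad E\,1_G\sum_j(U_j+V_j)^2\le\frac C{\rho^2}.
\]
On $G$, and given $\psi$, the sequence $V_j^2$ is a supermartingale in each direction, so it exceeds $1/\delta$ with probability at most $2\delta$. Finally,
\[
\TV(\widehat\Pi_s,\Pi)\le\frac{\sum_j|U_j^4-V_j^4|}{\sum_{1\le t<n}\Lambda_{t-\tau}},\qquad
|U^4-V^4|=|U-V|(U+V)(U^2+V^2).
\]
Lemma \ref{lem:oracle} and the Cauchy--Schwarz inequality now give
\[
E\,\TV(\widehat\Pi_s,\Pi)\le20\delta+C\delta^{-2}\sqrt\omega+o(1).
\]
The choice $\delta=\omega^{1/6}$ proves \eqref{eq:fixed}.
\end{proof}

For any loss with values in $[0,1]$, the Bayes decision computed from $\widehat\Pi$ thus has, on average, a posterior loss within $2\varepsilon$ of the oracle's. By Lemma \ref{lem:oracle}, the median of $\widehat\Pi$ is within $y/\rho^2$ of $\tau$ except with probability $2\varepsilon+100e^{-y/6}$. Confidence intervals are obtained as well. For a distribution $\Gamma$ on the integers let $I_\beta(\Gamma)$ be the set of $t$ such that $\Gamma(-\infty,t]\ge\beta$ and $\Gamma[t,\infty)\ge\beta$.

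\begin{corollary}
Let $\sqrt\varepsilon<\beta<1/2$. Under the conditions of Theorem \ref{thm:loc}, with $C$ large enough, $I_\beta(\widehat\Pi)$ contains $\tau$ with probability at least $1-2\beta-4\sqrt\varepsilon$. It is contained in the oracle interval $I_{\beta-\sqrt\varepsilon}(\Pi)$ with probability at least $1-\sqrt\varepsilon$.
\end{corollary}

\begin{proof}
The second statement is Markov's inequality. For the first, keep $P$ and $Q$ fixed and consider a sample of size $n'$ with a uniformly distributed change point. There $\Pi$ is the true posterior, so $\Pi(-\infty,\tau]<b$ has probability at most $b$. Let $n'\to\infty$. By Lemma \ref{lem:oracle} the same bound holds for $\Pi_\infty(-\infty,\tau]$, whose law does not depend on $\tau$, and likewise for $\Pi_\infty[\tau,\infty)$. In the original problem, Lemma \ref{lem:oracle} and Theorem \ref{thm:loc} give $E\,\TV(\widehat\Pi,\Pi_\infty)\le2\varepsilon$. Take $b=\beta+\sqrt\varepsilon$ and apply Markov's inequality.
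\end{proof}

\subsection{Lower bounds}\label{sub:low}

The constant $2$ cannot be improved in any connected family on which $D$ is bounded, even if the family is known. The use of geometrically spaced change points follows the normal case \cite{GHZ,LGS,VFLR}.

\begin{theorem}\label{thm:low1}
Let ${\cal P}$ be a family of at least two laws, connected for $\TV$, on whose pairs $D$ is bounded. Let $Q\in{\cal P}$ and $\varepsilon\in(0,1)$, and consider the changes within ${\cal P}$ of energy $\En=(2-\varepsilon)\log\log n$. As $n\to\infty$, every test of level $\alpha$ at $Q^{\otimes n}$ has power at most $\alpha+o(1)$ against one of them. Every estimator $\widehat\Pi$ has $E\,\TV(\widehat\Pi,\Pi)\ge1/2-o(1)$ for one of them.
\end{theorem}

\begin{proof}
Put $\lambda=\log\log n$ and $\tau_j=\lceil\log n\rceil^j$. Keep the $J$ indices with $n^{1/4}\le\tau_j\le n^{1/2}$, so that $\log J\sim\lambda$. Since $\rho$ is continuous for $\TV$, for large $n$ there is $P_j\in{\cal P}$ such that the change from $P_j$ to $Q$ at $\tau_j$ has energy $(2-\varepsilon)\lambda$. Write $r_j,\rho_j,M_j$ for this pair and ${\bf P}_j$ for the law of the sample. Let ${\bf P}_j'$ use $P_j$ only on the block $\tau_{j-1}<i\le\tau_j$, and $Q$ elsewhere. The squared Hellinger distance between ${\bf P}_j$ and ${\bf P}_j'$ is at most $2\tau_{j-1}\rho_j^2\to0$. All limits here are uniform in $j$.

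Fix a small $\gamma>0$. By \eqref{eq:tail}, $M_j(r_j^21\{|r_j|>\gamma\})=O(\rho_j^2/\log n)$. So, with ${\bf P}_j'$-probability tending to one, $|r_j(X_i)|\le\gamma$ throughout the block. Also $M_j(r_j1\{|r_j|\le\gamma\})=o(\rho_j^2)$, because $M_jr_j=0$. The function
\[
f_j=1\{|r_j|\le\gamma\}\log\frac{1+r_j}{1-r_j}=1\{|r_j|\le\gamma\}\bigl(2r_j+O(|r_j|^3)\bigr)
\]
thus satisfies $P_jf_j\le(2+C\gamma+o(1))\rho_j^2$ and $P_jf_j^2\le C\rho_j^2$. Let $W_j$ be the product of $(1+r_j)/(1-r_j)$ over the block, that is, its likelihood ratio. Since $2\tau_j\rho_j^2\sim(1-\varepsilon/2)\lambda$, Chebyshev's inequality shows that, for $\gamma$ small enough,
\[
{\bf P}_j'\bigl(W_j\le e^{(1-\varepsilon/4)\lambda}\bigr)\to1 .
\]
Under $Q^{\otimes n}$ the variables $W_j1\{W_j\le e^{(1-\varepsilon/4)\lambda}\}$ are therefore independent, with means tending to one and variances at most $e^{(1-\varepsilon/4)\lambda}=o(J)$. Their average tends to one in $L^2$, and it is the density of a measure not exceeding $J^{-1}\sum_j{\bf P}_j'$. Hence $\TV(J^{-1}\sum_j{\bf P}_j,Q^{\otimes n})\to0$, which proves the statement on tests.

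The same argument applies separately to the averages over odd and over even $j$. Let $A$ be the union of the intervals $[\tau_j/2,3\tau_j/2]$ with $j$ odd. The expectations of $\widehat\Pi(A)$ under the two averages differ by $o(1)$, whereas those of $\Pi(A)$ tend to $1$ and to $0$ by Lemma \ref{lem:oracle}.
\end{proof}

The entropy term is also necessary, over its whole range and at every position of the change.

\begin{theorem}\label{thm:low2}
There are absolute constants $c,d_0>0$ with the following property. Let $\tau\le n/2$, $d_0\le d\le\log\tau$ and $Q=N(0,1)$. Every test of level $\alpha$ at $Q^{\otimes n}$ has power at most $\alpha+e^{-d/10}$ against some change at $\tau$, from a two-component normal mixture to $Q$, with $D\le d$ and $\En\ge cd$. If $\tau=\lceil e^d\rceil$, both weights of the mixture can be taken to be at least $e^{-d}$.
\end{theorem}

\begin{proof}
Put $\sigma=e^{-d/2}$ and $w^2=c_1\sigma d/\tau$, with a small absolute constant $c_1\le1$. Then $w\le\sigma$. For $1\le j\le J=\lfloor\sigma^{-1/2}\rfloor$ let
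\[
P_j=(1-w)Q+wN(j\sqrt\sigma,\sigma^2),
\]
and let $G_j$ be the density of $N(j\sqrt\sigma,\sigma^2)$ with respect to $Q$. Completing the squares gives, for $d_0$ large,
\[
\sup G_j\le\frac C\sigma,\qquad QG_j^2\ge\frac1{C\sigma},\qquad Q(G_iG_j)\le\frac C\sigma e^{-1/(4\sigma)}\le1\quad(i\ne j).
\]
Since $dP_j/dQ=1+w(G_j-1)$ is bounded by an absolute constant, $\rho^2$ is of exact order $w^2/\sigma$, and $\sup|r|\le Cw/\sigma$. Thus $\En\ge cd$ and $D\le\log(C/\sigma)\le d$.

Under $Q^{\otimes n}$ the product of the likelihood ratios of the $i$th and $j$th alternatives has mean $\{1+w^2(Q(G_iG_j)-1)\}^\tau$. The chi-square divergence of their average from $Q^{\otimes n}$ is therefore at most $J^{-1}e^{Cc_1d}\le2e^{-d/5}$, for $c_1$ small. The total variation distance is then at most $e^{-d/10}$. Finally, $w\ge e^{-d}$ when $\tau=\lceil e^d\rceil$ and $d_0$ is large.
\end{proof}

\begin{remark}\rm
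Two-component normal mixtures form an elementary family. Hence $\log\log n+d$ is the exact order of the detection boundary over the pairs with $r\in{\cal M}_k$ and $D\le d$, for every large $k$ and all $d$ between a constant and $\log n$. We do not claim that the entropy term is needed in each individual family on which $D$ is unbounded, and we do not determine its best constant.
\end{remark}

\section{Examples: normal and Gamma mixtures}\label{sec:ex}

Let ${\cal N}(K,w)$ be the family of mixtures of at most $K$ normal laws on $\BR$ with weights at least $w$ and arbitrary means and positive variances. Let ${\cal G}(K,w)$ be the corresponding mixtures of Gamma laws, with shapes in a fixed compact subset of $(0,\infty)$ and arbitrary rates. The case of one Gamma component is the example of \cite{NN20}. Both families are elementary, so the tree dictionary applies.

For $K\ge2$ and $w\le1/2$ the classical procedures break down on ${\cal N}(K,w)$. The likelihood is unbounded, and the Fisher information degenerates where components merge. Nor can a fixed list of power moments be efficient. The laws $\frac12N(0,1)+\frac12N(0,\sigma^2)$ and $\frac12N(0,1)+\frac12N(\sigma,\sigma^2)$ stay at a constant total variation distance as $\sigma\to0$, while their moments merge and the covariance matrix in \eqref{eq:NN} remains nondegenerate.

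To apply our results we need a bound on $D$. For location mixtures with bounded parameters, related inequalities are due to Gassiat and van Handel \cite{GvH} and Doss {\em et al.} \cite{DWYZ}. The use of ideals of analytic functions below is inspired by Fran\c{c}oise and Yomdin \cite{FY} and Watanabe \cite{Wat}.

\begin{lemma}\label{lem:mix}
On the pairs of ${\cal N}(K,w)$, and on those of ${\cal G}(K,w)$, we have $D\le3\log(1/w)+C$, where $C$ depends only on $K$ and on the set of shapes.
\end{lemma}

\begin{proof}
Let $f_1,\ldots,f_{2K}$ be component densities, and let $\nu=\sum c_if_i$ with arbitrary real coefficients. We shall prove that
\begin{equation}\label{eq:rev}
\int\frac{\nu^4}{(\sum f_i)^3}\le C\Bigl(\int|\nu|\Bigr)^4 .
\end{equation}
Apply this to the difference of the densities of $P$ and $Q$, repeating components if there are fewer than $2K$. The density of $M$ is at least $(w/4K)\sum f_i$, so $Mr^4\le Cw^{-3}(M|r|)^4\le Cw^{-3}\rho^4$. The lemma then follows from \eqref{eq:Dbound}.

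Suppose that the ratio of the two sides of \eqref{eq:rev} tends to infinity along a sequence, normalized by $\max|c_i|=1$. Let $\mu_i$ and $\sigma_i$ be the location and scale of $f_i$, with $\mu_i=0$ in the Gamma case. After passing to a subsequence, each quantity
\[
|\log(\sigma_i/\sigma_j)|+|\mu_i-\mu_j|/(\sigma_i+\sigma_j)
\]
either stays bounded or tends to infinity. Boundedness is an equivalence relation, whose classes we call clusters. For a cluster $A$ put $\nu_A=\sum_{i\in A}c_if_i$ and $t_A=\int|\nu_A|$.

{\em One cluster.} Both sides of \eqref{eq:rev} are invariant under affine changes of variable. After such a change and a further extraction, the vector $z$ of the coefficients and parameters of $\nu_A=\nu_A(x;z)$ converges to some $z_0$. Let $f$ be the sum of the limiting component densities. Put $\chi(x)=e^{1+x^2}$ in the normal case and $\chi(x)=e^x\max(x,1/x)$ in the Gamma case, and choose $\eta>0$ with $\int f\chi^{7\eta}<\infty$. On a small closed complex polydisc $U$ centred at $z_0$ we have $|\nu_A(x;z)|\le Cf\chi^\eta$, and $\sum_{i\in A}f_i\ge f\chi^{-\eta}/C$ for real $z\in U$.

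Let ${\cal H}$ be the closed linear span, for the supremum norm on $U$, of the holomorphic functions $z\mapsto\int_I\nu_A(x;z)\,dx$, where $I$ is an interval. The germs at $z_0$ of these functions generate an ideal. Ideals of holomorphic germs are closed under uniform convergence on a fixed neighbourhood \cite[Section 6.3]{Hor}. So, near $z_0$, each $h\in{\cal H}$ is a finite combination of the generators with holomorphic coefficients. Consequently the sets
\[
{\cal H}_j=\Bigl\{h\in{\cal H}:\ |h(z)|\le j\int|\nu_A(x;z)|\,dx\ \mbox{ for all } z\in U,\ |z-z_0|\le1/j\Bigr\}
\]
cover ${\cal H}$. They are closed, convex and symmetric, so by Baire's theorem one of them contains a ball centred at zero. For each $x$, the function $\nu_A(x;\cdot)$ belongs to ${\cal H}$, as a uniform limit of averages over shrinking intervals. It follows that, far enough along the sequence,
\begin{equation}\label{eq:env}
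|\nu_A|\le Ct_Af\chi^\eta,\qquad\mbox{and hence}\qquad\int\frac{\nu_A^4}{(\sum_{i\in A}f_i)^3}\le Ct_A^4 .
\end{equation}

{\em Several clusters.} By \eqref{eq:env}, the left side of \eqref{eq:rev} is at most $C\sum_At_A^4$. In the original variable $|\nu_A|\le t_AF_A$, where $F_A$ is a fixed integrable function transported, as a density, by the affine map of the cluster. For two distinct clusters the relative scale or the relative shift diverges. Approximation by bounded functions with compact support then shows that $\int\min(F_A,F_{A'})\to0$. Since
\[
|\nu|\ge\sum_A|\nu_A|-2\sum_{A\ne A'}\min(|\nu_A|,|\nu_{A'}|),
\]
we get $\int|\nu|\ge(1-o(1))\sum_At_A$. The ratio in \eqref{eq:rev} is thus bounded along the subsequence, a contradiction.
\end{proof}

Fix $\alpha,\beta\in(0,1/4)$. The {\em detection boundary} of a family is the infimum of the numbers $b$ for which some test of level $\alpha$, possibly designed for that family, has power at least $1-\beta$ against all its changes with $\En\ge b$.

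\begin{theorem}\label{thm:mix}
Fix $K\ge2$ and let $0<w_n\le1/2$. As $n\to\infty$, the detection boundary of ${\cal N}(K,w_n)$ is of exact order
\[
\log\log n+\log\min(n,1/w_n).
\]
If $\log(1/w_n)=o(\log\log n)$, the boundaries of ${\cal N}(K,w_n)$ and ${\cal G}(K,w_n)$ are both $(2+o(1))\log\log n$. The rank test \eqref{eq:test} attains these bounds without knowledge of $K$, of $w_n$ or of the form of the components.
\end{theorem}

\begin{proof}
The functions $r$ belong to a class ${\cal M}_k$ that does not depend on $w_n$. For $\En\ge4$, Lemma \ref{lem:mix} and Remark \ref{rem:log} give $D\le C+3\log\min(n,1/w_n)$. The upper bounds follow from Theorem \ref{thm:power}. The lower bound $(2-o(1))\log\log n$ follows from Theorem \ref{thm:low1}, applied to one component with varying scale, where $D$ is bounded by Lemma \ref{lem:mix}. For the remaining term use Theorem \ref{thm:low2} with $d=\log\min(\sqrt n,1/w_n)$ and $\tau=\lceil e^d\rceil$. When $d$ is below a constant, that term is dominated by $\log\log n$.
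\end{proof}

By Theorem \ref{thm:loc}, the same energies suffice to recover the oracle posterior. For a fixed lower bound on the weights, a change in an unknown normal or Gamma mixture can thus be detected at the same energy as a shift in a normal mean, and it can then be located as accurately as if both mixtures were known.

\end{document}
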